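# First-Order Optimal Generalization Bounds for Non-stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper proves generalization bounds for non-stationary β-mixing processes in which the mixing coefficients affect only a remainder of fast-rate type. For the one-step path-dependent error, the leading term is the classical Rademacher complexity of the whole sample, with coefficient arbitrarily close to one. For the averaged error, this term is multiplied by the square root of a variance ratio. Both bounds hold for arbitrary bounded losses, and their leading coefficients are optimal. They replace the block and sequential complexities in the two main bounds of Kuznetsov and Mohri (2017). For classes of finite pseudo-dimension, we also weaken mixing to a condition on likelihood ratios at a single lag, and we determine the worst-case path-dependent gap up to absolute constants.

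**Keywords** Generalization bounds · time series · mixing · non-stationary processes · Rademacher complexity · Lindeberg method · lower bounds

## 1 Introduction

A forecaster observes $Z_1,\dots,Z_T$ in $\mathcal Z=\mathcal X\times\mathcal Y$ and chooses a hypothesis $h\in H$ for use at time $T+s$. The observations may be dependent, and their distribution may change over time. Guarantees for this problem usually pay for dependence with a smaller effective sample size or with a larger measure of complexity. We show that for one-step forecasting neither is needed to first order.

Throughout, $\mathcal Z$ is a standard Borel space, $H$ is countable, and the loss $\ell(h,z)$ is scaled to $[0,1]$. We write $F=\{\ell(h,\cdot):h\in H\}$ and $Qg=\int g\,dQ$. The letters $C$ and $c_0$ denote positive absolute constants. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, which is trivial for $t\le0$. Let $P_t$ be the law of $Z_t$ and $P_{t|r}$ its conditional law given $\mathcal F_{t-r}$, so that $P_{t|0}=\delta_{Z_t}$. With $\mathbf P_{t}^\infty$ the law of $(Z_t,Z_{t+1},\dots)$, the β-mixing coefficients are
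$$\beta(a)=\sup_t\mathbb E\big\|\mathbf P_{t+a}^\infty(\cdot\mid\mathcal F_t)-\mathbf P_{t+a}^\infty\big\|_{\rm TV}.$$
The coefficient $\varphi(a)$ has an essential supremum in place of the expectation. For a given lag $a$ we also use
$$b_t=\|P_{t|a}-P_t\|_{\rm TV},\qquad B=\frac1T\sum_{t=1}^Tb_t .$$
These satisfy $\mathbb EB\le\beta(a)$ and $B\le\varphi(a)$.

The *path-dependent* error is $\mathcal L_t(h)=P_{t|s}\ell(h,\cdot)$, the *averaged* error is $\bar{\mathcal L}_t(h)=P_t\ell(h,\cdot)$, and the empirical error is $\widehat{\mathcal L}(h)=\frac1T\sum_t\ell(h,Z_t)$. Define the *discrepancy* and the *gap* by
$$\Delta=\sup_h\Big(\mathcal L_{T+s}(h)-\frac1T\sum_{t=1}^T\mathcal L_t(h)\Big),\qquad \Phi=\sup_h\Big(\frac1T\sum_{t=1}^T\mathcal L_t(h)-\widehat{\mathcal L}(h)\Big),$$
and define $\bar\Delta,\bar\Phi$ from $\bar{\mathcal L}$ in the same way. Then $\mathcal L_{T+s}\le\widehat{\mathcal L}+\Delta+\Phi$, and likewise for the averaged error. The task is to bound the two gaps.

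Kuznetsov and Mohri (2017), extending Yu (1994) and Mohri and Rostamizadeh (2009), bound $\bar\Phi$ by twice a Rademacher complexity of $T/2a$ independent blocks, where $T\beta(a)/a$ must be small. A similar loss of sample size appears in Barrera and Gobet (2021) and Abélès et al (2025). The path-dependent bound of Kuznetsov and Mohri (2017) uses the sequential Rademacher complexity of Rakhlin et al (2015) and contains a term of order $\sqrt T\varphi(s)$. Kuznetsov and Mohri (2015, 2020) remove the mixing assumption but keep sequential complexities. These do not tend to zero even for threshold classifiers.

Several works avoid the loss of sample size under additional structure. Doukhan et al (1995) and Deb and Mukherjee (2024) treat stationary processes through bracketing entropy, with sums of mixing coefficients in the leading term. The closest in spirit are Ziemann and Tu (2022) and Ziemann et al (2024), who move mixing to a lower-order term for the square loss. Brock and Nagler (2026) do so for non-stationary data, using a Bernstein condition, sup-norm covers and summable correlations. Uniform martingale limit theorems (Levental, 1989) suggest our leading term for a fixed process, but give no finite-sample bound.

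Our main result (Theorem 2) states that for $s=1$ and every $\eta\in(0,1]$, with probability at least $1-\delta$,
$$\Phi\le(1+\eta)\bigg(\mathfrak R_T(F)+\sqrt{\frac{\log(2/\delta)}{2T}}\bigg)+C\Big(\frac{\mathfrak E_{T/a}}{\eta}+B\Big).$$
Here $\mathfrak R_T(F)$ is the Rademacher complexity of $T$ *independent* observations with the same marginals. The remainder $\mathfrak E_{T/a}$ is a local complexity, of order $da\log(T)/T$ in pseudo-dimension $d$. Up to the logarithm, this is the square of the blocking bound $\sqrt{da/T}$. Theorem 1 is the counterpart for the averaged error. To our knowledge, these are the first bounds for general losses and non-stationary mixing data with an optimal leading term. In pseudo-dimension $d$, Theorems 3 and 4 show that the worst-case value of $\mathbb E\Phi$ has the exact order
$$\min\Big\{1,\ \sqrt{d/T}+\min_a\big(da/T+\beta(a)\big)\Big\},$$
and they extend this to processes that do not mix.

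Section 2 develops the comparison inequality behind our bounds. Sections 3 and 4 apply it to the averaged and path-dependent errors. Section 5 treats non-mixing processes, and Section 6 gives lower bounds. The published inequalities that we use are stated in Appendix A.

## 2 Comparison with Independent Samples

Let $\widetilde Z_t\sim P_t$ and Rademacher signs $\sigma_t$ be mutually independent, and independent of the sample. For a divisor $r$ of $T$ and a class $G$, put
$$\mathfrak R_{T/r}(G)=\frac1T\sum_{j=1}^r\mathbb E\sup_{g\in G}\sum_{t\equiv j\ (\mathrm{mod}\ r)}\sigma_tg(\widetilde Z_t).$$
Define $\mathfrak G_{T/r}(G)$ in the same way with summands $P_tg-g(\widetilde Z_t)$. Thus $\mathfrak G_T(F)$ is the expected gap of an independent sample. Our leading term is
$$\mathfrak C_n=\min\{\mathfrak R_n(F),\mathfrak G_n(F)\}.$$

In Sections 2 to 4 we assume $T=ma$ and use the seminorm
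$$\|g\|^2=\max_j\frac1m\sum_{t\equiv j\ (\mathrm{mod}\ a)}P_tg^2 .$$
Let $N(\epsilon)$ be the least size of a partition of $F$ into sets of diameter at most $\epsilon$, and let $F_\epsilon=\{f-f':f,f'\in F,\ \|f-f'\|\le\epsilon\}$. Our remainder is
$$\mathfrak E_m(u)=\inf_{0<\epsilon\le1}\Big\{\frac{\log N(\epsilon)+u}{m}+\mathfrak R_m(F_\epsilon)+\epsilon\sqrt{\frac um}\Big\}.\tag{1}$$

We compare dependent and independent samples by Lindeberg's method, applied to a smoothed maximum as in Chatterjee (2005). The multiplicative stability of the derivatives of such functions is familiar from Bach (2010) and Chernozhukov et al (2013). We use it to freeze the Hessian over a whole mixing time, and we absorb the resulting error by slightly inflating the independent sample.

For $0<\theta\le\lambda$ and $x\in\mathbb R^N$, let $S(x)=\sum_fe^{\lambda x_f}$ and $\Theta(x)=S(x)^{\theta/\lambda}$. Then
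$$e^{\theta\max_fx_f}\le\Theta(x)\le N^{\theta/\lambda}e^{\theta\max_fx_f}.\tag{2}$$
A *test form* is a map $\psi(v)=v_f$ or $\psi(v)=(v_f-v_{f'})/2$.

**Lemma 1** *We have $\nabla^2\Theta(x)[v,v]=\sum_\psi c_\psi(x)\psi(v)^2$, where the coefficients are non-negative and satisfy the following.*

1. *$\sum_\psi c_\psi(x)\le2\theta\lambda\Theta(x)$.*
2. *If $\|y\|_\infty\le r$, then $\Theta(x+y)\le e^{\lambda r}\Theta(x)$ and $c_\psi(x+y)\le e^{5\lambda r}c_\psi(x)$.*
3. *If $y$ is a bounded centered random vector with $\mathbb Ee^{\lambda y_f}\le e^\kappa$ for all $f$, then $\mathbb Ec_\psi(x+y)\ge e^{-2\kappa}c_\psi(x)$.*

*Proof* Let $p_f=e^{\lambda x_f}/S(x)$. Differentiating twice gives
$$\nabla^2\Theta(x)[v,v]=\theta\Theta(x)\Big(2(\lambda-\theta)\sum_{f,f'}p_fp_{f'}\Big(\frac{v_f-v_{f'}}2\Big)^2+\theta\sum_fp_fv_f^2\Big),$$
which proves the first claim. A shift of size $r$ multiplies $\Theta$ by at most $e^{\theta r}$ and each $p_f$ by at most $e^{2\lambda r}$, which proves the second. For a non-zero coefficient, $\log c_\psi$ is an affine function minus $\gamma\log S$, with $\gamma\in[0,2]$. Since $\mathbb E\log S(x+y)\le\log S(x)+\kappa$, Jensen's inequality gives the third claim. □

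**Proposition 1** *Let $\xi_1,\dots,\xi_n\in[-1,1]^N$ be martingale differences for a filtration $(\mathcal G_i)$ that is trivial for $i\le0$. Let $I$ be a disjoint union of sets $I_1,\dots,I_n$, and let $\alpha\ge0$ satisfy $\alpha^2|I_i|\le1$ for all $i$. Let $\zeta_t\in[-1,1]^N$, $t\in I$, be independent and centered. Suppose that for some integer $q\ge1$ and some $\mathcal G_{i-q}$-measurable $e_i\ge0$, every test form satisfies*
$$\mathbb E[\psi(\xi_i)^2\mid\mathcal G_{i-q}]\le\alpha^2\sum_{t\in I_i}\mathbb E\psi(\zeta_t)^2+e_i .\tag{3}$$
*Then, for $\eta\in(0,1]$, $\lambda=\eta/(16q)$ and $0<\theta\le\lambda$,*
$$\mathbb E\exp\Big(\theta\max_f\sum_i\xi_i(f)-\theta\sum_ie_i\Big)\le N^{\theta/\lambda}\,\mathbb E\exp\Big(\theta(1+\eta)\alpha\max_f\sum_{t\in I}\zeta_t(f)\Big).\tag{4}$$

*Proof* Take the $\zeta_t$ independent of $\mathcal G_n$. Put $y_t=(1+\eta)\alpha\zeta_t$, $V_i=\sum_{t\in I_i}y_t$ and $A_i=\exp(-\theta\sum_{j\le i}e_j)$. Define
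$$W_i=\sum_{j<i}\xi_j+\sum_{j>i}V_j,\qquad W_i^\circ=\sum_{j\le i-q}\xi_j+\sum_{j>i}V_j,$$
$$D_i=\tfrac12e^{5\lambda q}\alpha^2\sum_\psi c_\psi(W_i^\circ)\sum_{t\in I_i}\mathbb E\psi(\zeta_t)^2 .$$
Note that $\|W_i-W_i^\circ\|_\infty\le q-1$ and that $A_i$ is $\mathcal G_{i-q}$-measurable. We claim that
$$\mathbb E[A_i\Theta(W_i+\xi_i)]\le\mathbb E[A_{i-1}(\Theta(W_i)+D_i)]\le\mathbb E[A_{i-1}\Theta(W_i+V_i)].\tag{5}$$

For the first inequality, expand $\Theta$ around $W_i$. The linear term, multiplied by $A_i$, has mean zero. By Lemma 1, the Taylor remainder is at most $\frac12e^{5\lambda q}\sum_\psi c_\psi(W_i^\circ)\psi(\xi_i)^2$. By (3), the conditional expectation of this bound given $\mathcal G_{i-q}$ and all the $\zeta_t$ is at most
$$D_i+e^{5\lambda q}\theta\lambda e_i\Theta(W_i^\circ)\le D_i+\theta e_i\Theta(W_i),$$
because $\lambda e^{6\lambda q}\le1$. The inequality follows from $A_i(1+\theta e_i)\le A_{i-1}$.

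For the second inequality, fix $W_i=x$ and add the vectors $y_t$, $t\in I_i$, one at a time. Each has norm at most $2\alpha\le2$. By Hoeffding's lemma, every partial sum $y$ satisfies $\mathbb Ee^{\lambda y_f}\le e^{2\lambda^2}$. Taylor's formula and the last two claims of Lemma 1 give
$$\mathbb E[\Theta(x+y+y_t)-\Theta(x+y)]\ge\tfrac12e^{-10\lambda-4\lambda^2}\sum_\psi c_\psi(x)\,\mathbb E\psi(y_t)^2 .$$
Also $c_\psi(W_i)\ge e^{-5\lambda(q-1)}c_\psi(W_i^\circ)$. The product of the two exponential factors is at least $e^{-11\lambda q}$, while $(1+\eta)^2\ge e^\eta=e^{16\lambda q}$. The increments therefore sum to at least $D_i$, which proves (5).

Since $W_i+V_i=W_{i-1}+\xi_{i-1}$, the inequalities (5) telescope to $\mathbb E[A_n\Theta(\sum_i\xi_i)]\le\mathbb E\Theta(\sum_iV_i)$. Now apply (2). □

We apply Proposition 1 to a subset $F_0\subseteq F$ of size $N$, with
$$\zeta_t(f)=\sigma_t\big(f(\widetilde Z_t)-\tfrac12\big)\qquad\text{or}\qquad\zeta_t(f)=P_tf-f(\widetilde Z_t),$$
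according to which term attains the minimum in $\mathfrak C$. A test form $\psi$ corresponds to a function $g=f$ or $g=(f-f')/2$. For either choice of $\zeta_t$,
$$\mathbb E\psi(\zeta_t)^2=P_t(g-c)^2\quad\text{for a constant $c$ with }|g-c|\le1.\tag{6}$$
Changing one pair $(\widetilde Z_t,\sigma_t)$ changes $\max_f\sum_t\zeta_t(f)$ by at most one. By McDiarmid's inequality, the logarithm of the right side of (4) is then at most $\theta A+\theta^2v$, where
$$A=\frac{\log N}\lambda+(1+\eta)\alpha\,\mathbb E\max_f\sum_{t\in I}\zeta_t(f),\qquad v=\frac{(1+\eta)^2\alpha^2|I|}8 .\tag{7}$$

Whenever $\log\mathbb Ee^{\theta U}\le\theta A+\theta^2v$ for $0<\theta\le\lambda$, Markov's inequality with $\theta=\min\{\lambda,\sqrt{u/v}\}$ gives
$$\mathbb P\big(U>A+2\sqrt{vu}+u/\lambda\big)\le e^{-u}.\tag{8}$$
By Hölder's inequality, an average of such variables satisfies the same hypothesis, with $A$ and $v$ averaged.

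The next lemma controls the passage from $F_0$ to $F$.

**Lemma 2** *Let $0\le r\le a$ and $\epsilon,u>0$. With probability at least $1-e^{-u}$,*
$$\sup_{g\in F_\epsilon}\Big|\frac1T\sum_t(P_{t|r}-P_t)g\Big|\le C\Big(\mathfrak R_m(F_\epsilon)+\epsilon\sqrt{\frac um}+\frac um+B\Big).$$

*Proof* The class $F_\epsilon$ is symmetric, so the absolute value can be dropped. Fix a residue class $t_1<\dots<t_m$ modulo $a$ and $\theta\in(0,\frac12]$. For probability measures $\nu_i$, let
$$\Gamma(\nu_1,\dots,\nu_m)=\exp\Big(\theta\sup_{g\in F_\epsilon}\sum_i(\nu_i-P_{t_i})g\Big).$$
Define $\Gamma_i$ by putting $P_{t_j|r}$ in the positions $j\le i$, putting $\delta_{\widetilde Z_{t_j}}$ in the other positions, and integrating over $\widetilde Z$. Let $\gamma(z)$ be the same quantity with $\delta_z$ in position $i$.

The function $\gamma$ is determined by $\mathcal F_{t_i-a}$ and satisfies $\sup\gamma\le e^{2\theta}\inf\gamma$. We have $\Gamma_{i-1}=P_{t_i}\gamma$, and $\Gamma_i\le P_{t_i|r}\gamma$ by convexity. Hence
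$$\mathbb E[\Gamma_i\mid\mathcal F_{t_i-a}]\le P_{t_i|a}\gamma\le\big(1+(e^{2\theta}-1)b_{t_i}\big)\Gamma_{i-1}\le e^{4\theta b_{t_i}}\Gamma_{i-1}.$$
It follows that $\mathbb E[\Gamma_m\exp(-4\theta\sum_ib_{t_i})]\le\Gamma_0$. Talagrand's inequality and symmetrization give
$$\log\Gamma_0\le C\theta\,\mathbb E\sup_{g\in F_\epsilon}\sum_i\sigma_{t_i}g(\widetilde Z_{t_i})+C\theta^2m\epsilon^2 .$$
Average over the residue classes, apply (8) with $\lambda=\frac12$, and divide by $m$. □

We will also need a scalar inequality. It does not require $a$ to divide $T$.

**Lemma 3** *Let $U_t\in[0,1]$ be $\mathcal F_t$-measurable, and let $\theta\in\mathbb R$ and $u>0$. With probability at least $1-e^{-u}$,*
$$\theta\sum_tU_t\le(e^\theta-1)\sum_t\mathbb E[U_t\mid\mathcal F_{t-a}]+au.$$

*Proof* Since $e^{\theta U_t}\le1+(e^\theta-1)U_t$, the product of the variables $\exp(\theta U_t-(e^\theta-1)\mathbb E[U_t\mid\mathcal F_{t-a}])$ over a residue class modulo $a$ has mean at most one. Apply Hölder's inequality to the $a$ classes, and then Markov's inequality. □

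## 3 Bound for the Averaged Error

Correlations increase the variance of the empirical error of even a single hypothesis, so they must enter the leading term here. Let $\Lambda$ be any number such that
$$\operatorname{Var}\sum_{t\in I}g(Z_t)\le\Lambda\sum_{t\in I}\operatorname{Var}g(Z_t)\tag{9}$$
for all intervals $I\subseteq\{1,\dots,T\}$ and all $g\in F\cup(F-F)$. If these functions have lag-$k$ correlations at most $\rho(k)\ge0$, then $\Lambda=1+2\sum_k\rho(k)$ is admissible.

We begin with finite classes. The proof uses the long and short blocks of Bernstein (1927). The short blocks are placed at random because the marginals vary.

**Lemma 4** *Let $F_0\subseteq F$ have size $N$, and let $0<\eta\le\frac15$ and $m\ge5$. With probability at least $1-3e^{-u}-m\beta(a)/2$,*
$$\max_{f\in F_0}\frac1T\sum_t\big(P_tf-f(Z_t)\big)\le(1+5\eta)\sqrt\Lambda\Big(\mathfrak C_T+\sqrt{\frac u{2T}}\Big)+\frac{C(\log N+u)}{\eta^3m}.$$

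*Proof* Put $k=\lceil\eta^{-2}\rceil$, $R=2ka$ and $\Lambda'=\min\{\Lambda,R\}$. By the Cauchy–Schwarz inequality, (9) holds with $\Lambda'$ on intervals of length at most $R$.

Cut time into $m$ cells of length $a$. Collect the cells into consecutive groups of $k$, padding the last group with empty cells. Select one cell uniformly from each group, independently across groups and of the data. The unselected times form at most $\lceil m/k\rceil+1$ runs. Each run has length at most $R$, and distinct runs are separated by at least $a$ times.

Split the sum into three parts: the runs, the selected cells of odd groups, and the selected cells of even groups. For the first part, condition on the selection and replace the runs by independent copies. For the other two, replace the odd or the even groups by independent copies. By Yu's lemma, the total cost in probability is at most $2\lceil m/k\rceil\beta(a)\le m\beta(a)/2$.

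For the first part, let $I_i$ be the $i$th run and let $\xi_i(f)=R^{-1}\sum_{t\in I_i}(P_tf-f(Z_t))$. By (6) and (9), Proposition 1 applies with $q=1$, $e_i=0$ and $\alpha=\sqrt{\Lambda'}/R$. By Jensen's inequality, the expectation in (7) is at most $T\mathfrak C_T$. So (8) shows that, except with probability $e^{-u}$, this part contributes at most
$$(1+\eta)\sqrt{\Lambda}\Big(\mathfrak C_T+\sqrt{\frac u{2T}}\Big)+\frac{16R(\log N+u)}{\eta T}.\tag{10}$$

For each of the other parts, let $I_i$ be a whole group and let $\xi_i$ be the corresponding sum over its selected cell. Averaging over the selection gives (3) with $\alpha=\sqrt{\Lambda'/k}/R$. We obtain (10) again, with its first term multiplied by $k^{-1/2}\le\eta$. Adding the three bounds completes the proof, since $(1+\eta)(1+2\eta)\le1+5\eta$ and $R\le4a/\eta^2$. □

Lemmas 2 and 4 together give our bound for the averaged error.

**Theorem 1** *Let $T=ma$, $\eta\in(0,1]$ and $m\beta(a)<\delta<1$. Put $u=\log\frac4{\delta-m\beta(a)}$. With probability at least $1-\delta$, every $h\in H$ satisfies*
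$$\bar{\mathcal L}_{T+s}(h)\le\widehat{\mathcal L}(h)+\bar\Delta+(1+\eta)\sqrt\Lambda\Big(\mathfrak C_T+\sqrt{\frac u{2T}}\Big)+\frac C{\eta^3}\,\mathfrak E_m(u).$$

*Proof* If $m<5$, then $\mathfrak E_m(u)\ge\frac14$ and the claim is trivial. Otherwise choose $\epsilon$ attaining (1) within a factor of two. Let $F_0$ contain one element from each set of the corresponding partition, so that $F\subseteq F_0+F_\epsilon$. Apply Lemma 4 with $\eta/5$ and Lemma 2 with $r=0$. Finally, $B\le2/m$ except with probability $m\beta(a)/2$, by Markov's inequality. □

The assumptions are those of Theorem 1 of Kuznetsov and Mohri (2017) with equal blocks, but the block length now appears only in the remainder. Three cases indicate its size.

- For every class, the choice $\epsilon=1$ gives $\mathfrak E_m(u)\le2\mathfrak R_m(F)+\sqrt{u/m}+u/m$, which is the order of a blocking bound.
- In pseudo-dimension $d$, we have $\mathfrak E_m(u)\le C(d\log(eT)+u)/m$. This follows from Haussler's bound and Lemma 6 below, with $\epsilon=1/(60T^2)$.
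- If the marginals coincide and the uniform $L_2$ entropy is $O(\epsilon^{-\gamma})$ with $0<\gamma<2$, the local maximal inequality of van der Vaart and Wellner (2011) gives $\mathfrak E_m(u)=O(m^{-2/(2+\gamma)})$ for fixed $u$.

For instance, suppose that $\beta(a)=O(a^{-r})$ with $r>1$, and that $\Lambda$ and $d$ are bounded. Blocking gives the rate $T^{-r/(2r+2)}$. Theorem 1 gives $T^{-1/2}$, with a remainder of order $T^{-r/(r+1)}\log T$.

## 4 Bound for the Path-Dependent Error

For the path-dependent error no condition like (9) is needed. Conditioning reduces variance on average, and Proposition 1 asks for nothing more than such an average.

**Lemma 5** *Let $s$ divide $a$, let $F_0\subseteq F$ have size $N$, and let $\eta\in(0,1]$. With probability at least $1-e^{-u}$,*
$$\max_{f\in F_0}\frac1T\sum_t\big(P_{t|s}f-f(Z_t)\big)\le(1+\eta)\Big(\mathfrak C_{T/s}+\sqrt{\frac{su}{2T}}\Big)+\frac{16(\log N+u)}{\eta m}+B.$$

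*Proof* Put $n=T/s$ and $q=a/s$, and fix $j\in\{1,\dots,s\}$. Let $t_i=j+(i-1)s$, $\mathcal G_i=\mathcal F_{t_i}$ and $\xi_i(f)=P_{t_i|s}f-f(Z_{t_i})$. These are martingale differences.

For a test form $\psi$, take $g$ and $c$ from (6). Then $\mathbb E[\psi(\xi_i)^2\mid\mathcal G_{i-1}]$ is the variance of $g$ under $P_{t_i|s}$, which is at most $P_{t_i|s}(g-c)^2$. Consequently,
$$\mathbb E[\psi(\xi_i)^2\mid\mathcal G_{i-q}]\le P_{t_i|a}(g-c)^2\le\mathbb E\psi(\zeta_{t_i})^2+b_{t_i}.$$
Proposition 1 therefore applies with $I_i=\{t_i\}$, $\alpha=1$ and $e_i=b_{t_i}$. Average (7) over $j$, apply (8), and divide by $n$, noting that $\lambda n=\eta m/16$. □

**Theorem 2** *Let $T=ma$, let $s$ divide $a$, and let $\eta\in(0,1]$ and $\delta\in(0,1)$. Put $u=\log\frac2\delta$. For any process, with probability at least $1-\delta$,*
$$\Phi\le(1+\eta)\Big(\mathfrak C_{T/s}+\sqrt{\frac{su}{2T}}\Big)+C\Big(\frac{\mathfrak E_m(u)}\eta+B\Big).$$
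*The right side therefore bounds $\mathcal L_{T+s}(h)-\widehat{\mathcal L}(h)-\Delta$ for all $h\in H$.*

*Proof* Choose $\epsilon$ and $F_0$ as in the proof of Theorem 1, and apply Lemma 5. For $g\in F_\epsilon$, write
$$P_{t|s}g-g(Z_t)=(P_{t|s}-P_t)g-(P_{t|0}-P_t)g .$$
Apply Lemma 2 to each term, with $u+\log2\le2u$ in place of $u$. The three failure probabilities add up to $\delta$. □

For $s=1$, the leading term is at most $1+\eta$ times McDiarmid's bound for an independent sample with the same marginals. In this sense, independent data are the worst case to first order.

Theorem 3 of Kuznetsov and Mohri (2017) needs $\varphi(s)=o(T^{-1/2})$ and a vanishing sequential complexity in order to converge. Theorem 2 needs neither. It applies at every horizon under β-mixing, since $B\le\beta(a)/\delta$ with probability at least $1-\delta$. Our discrepancy is random, as in Kuznetsov and Mohri (2015), and differs from its mean by at most $4\varphi(s)$. For classes of small sequential complexity and very slow mixing, the sequential bounds can still be the better choice.

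When $H$ contains a conditionally optimal predictor, Theorem 2 also controls the averaged excess error of empirical risk minimization, with no factor $\Lambda$. This extends the phenomenon found by Ziemann and Tu (2022) to arbitrary bounded losses.

**Corollary 1** *Let $s=1$. Suppose that $h^*\in H$ satisfies $\mathcal L_t(h^*)\le\mathcal L_t(h)$ almost surely for all $t\le T$ and $h\in H$. Let $\eta\in(0,1]$ and $u=\log\frac4\delta$. With probability at least $1-\delta$, every $h$ with $\widehat{\mathcal L}(h)\le\widehat{\mathcal L}(h^*)$ satisfies*
$$\frac1T\sum_t\big(\bar{\mathcal L}_t(h)-\bar{\mathcal L}_t(h^*)\big)\le(1+\eta)\Big(\mathfrak C_T+\sqrt{\frac{2u}T}\Big)+C\Big(\frac{\mathfrak E_m(u)}\eta+B\Big).$$

*Proof* Let $\mu=\frac1T\sum_tP_t$ and $\nu=\frac1T\sum_tP_{t|1}$, and let $f,f^*$ be the losses of $h,h^*$. Work on the events in the proof of Theorem 2. Choose each representative in $F_0$ to minimize the $\mu$-mean over its set, up to $1/m$. By Azuma's inequality for $f^*$, we have $\nu(f-f^*)\le\Phi+\sqrt{u/2T}$ except with probability $e^{-u}$.

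For each $f_0\in F_0$, apply Lemma 3 to $U_t=P_{t|1}(f_0-f^*)\in[0,1]$ with $\theta=-\eta$. Since $1-e^{-\eta}\ge\eta/(1+\eta)$, except with probability $e^{-u}$ all $f_0\in F_0$ satisfy
$$\mu(f_0-f^*)\le(1+\eta)\nu(f_0-f^*)+E,\qquad E=\frac{2(\log N+u)}{\eta m}+2B.$$
Let $f_0$ represent $f$, and put $g=f-f_0$. Then
$$\mu(f-f^*)\le(1+\eta)\nu(f-f^*)+(1+\eta)(\mu-\nu)g-\eta\mu g+E .$$
Here $\mu g\ge-1/m$, and $(\mu-\nu)g$ is already bounded by Lemma 2. Replace $\eta$ by $\eta/3$ to conclude. □

## 5 Non-mixing Processes

In this section $s=1$, the lag $a$ is arbitrary, and $F$ has pseudo-dimension at most $d$, with $d\ge1$. For $K\ge1$, define
$$b_t^K=\sup_A\big(P_{t|a}(A)-KP_t(A)\big),\qquad B_K=\frac1T\sum_tb_t^K,\qquad\beta_K(a)=\sup_t\mathbb Eb_t^K .$$
Then $\beta_K(a)\le\beta_1(a)\le\beta(a)$. A small value of $\beta_K(a)$ allows the distant past to raise probabilities by a factor $K$, so it does not require the process to mix.

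The case $\beta_K(1)=0$ corresponds to the smoothed adversaries of Haghtalab et al (2021) and Block et al (2022), whose bounds carry additional logarithms of $T$. Block and Polyanskiy (2023) relax that condition using divergences. Lags $a>1$ matter for time series, because an observation containing past values is typically singular with respect to its marginal at lag one.

We first show that functions of very small mean have total mass $O(d)$ on an independent sample. The argument is a form of double sampling. Chen et al (2026, Lemma 5.2) prove a related statement for binary classes.

**Lemma 6** *Let $n\ge60$ be an integer, and let $Z'_1,\dots,Z'_r$ be independent, with $r\le nd$. Let $G$ be a set of functions $g=|f-f'|$, with $f,f'\in F$, each satisfying $\sum_i\mathbb Eg(Z_i')\le d/n$. Then $W=\sup_{g\in G}\sum_ig(Z_i')$ satisfies $\mathbb Ee^{W/2}\le e^{25d}$.*

*Proof* Form an array whose $i$th row holds $n$ independent copies of $Z_i'$. Obtain the sample by selecting one entry uniformly from each row. For $y\in[0,1]^{r\times n}$, let $|y|$ be the sum of all entries and $y^*$ the sum of the selected entries.

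Let $x\ge48d$. On the event $W>x$, choose a witnessing $g$ from the selected entries alone. By Markov's inequality, its sum over the other entries is at most $2d$ with conditional probability at least $\frac12$.

Given the array, apply Haussler's bound to its empirical measure at radius $1/(2n^2)$. This yields at most $(60n^2)^{2d}\le n^{6d}$ vectors $y$ that approximate every $g\in G$ with total error at most $r/n\le d$. When both events above occur, one of these vectors has $y^*\ge x-d$ and $|y|-y^*\le3d$. It therefore satisfies $y^*\ge x_y:=\max\{|y|/2,3x/4\}$.

For fixed $y$, the inequality $n^v\le1+nv$ on $[0,1]$ gives $\mathbb En^{y^*}\le e^{|y|}$. Since $n\ge e^4$,
$$\mathbb P(y^*\ge x_y)\le(e^2/n)^{x_y}\le n^{-3x/8}.$$
Thus $\mathbb P(W>x)\le2n^{6d-3x/8}\le2e^{-x}$ for all $x\ge48d$. Integration completes the proof. □

Let $w_t$ be a jointly measurable, $[0,1]$-valued density of the measure $P_{t|a}\wedge KP_t$ with respect to $P_{t|a}$. This random function is determined by $\mathcal F_{t-a}$, and
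$$w_tP_{t|a}\le KP_t,\qquad P_{t|a}(1-w_t)=b_t^K .\tag{11}$$
As before, let $\mu=\frac1T\sum_tP_t$.

**Lemma 7** *Let $K$ be an integer, $d\le T$ and $r\in\{0,1\}$. Let $G$ be a set of functions $g=|f-f'|$ with $\mu g\le d^2/(61K^2T^2)$. With probability at least $1-e^{-u}$,*
$$\sup_{g\in G}\sum_tP_{t|r}(w_tg)\le4a(25d+u).$$

*Proof* For a finite measure $\rho$, let $\Gamma(\rho)=\exp(\frac12\sup_{g\in G}\rho g)$. Fix a residue class modulo $a$. For $t$ in this class, put $\rho_t=\frac12w_tP_{t|r}$. Let $\tilde\rho_t$ be the sum of $K$ Dirac masses at fresh independent draws from $P_t$. Lemma 6 with $n=\lceil60KT/d\rceil$ gives $\mathbb E\Gamma(\sum_t\tilde\rho_t)\le e^{25d}$.

In $\mathbb E\Gamma(\sum_t\rho_t)$, replace $\rho_t$ by $\tilde\rho_t$ one time after another, starting from the last. We claim that no replacement decreases the expectation. Condition on $\mathcal F_{t-a}$ and integrate out the later draws. Then $\Gamma$ becomes a convex non-decreasing function $\gamma$ of the measure at time $t$. Put $\chi(z)=\gamma(\delta_z)-\gamma(0)\ge0$. Jensen's inequality and (11) give
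$$\begin{aligned}\mathbb E[\gamma(\rho_t)\mid\mathcal F_{t-a}]-\gamma(0)&\le\tfrac12P_{t|a}(w_t\chi)\le\tfrac12\int_0^\infty\min\{1,KP_t(\chi>v)\}\,dv\\&\le\int_0^\infty\big(1-P_t(\chi\le v)^K\big)\,dv .\end{aligned}$$
The last integral is the expected maximum of $\chi$ over $K$ draws. By monotonicity it is at most $\mathbb E\gamma(\tilde\rho_t)-\gamma(0)$, which proves the claim.

Hence $\mathbb E\Gamma(\sum_t\rho_t)\le e^{25d}$ for each residue class. Hölder's and Markov's inequalities finish the proof. □

**Theorem 3** *Let $F$ have pseudo-dimension at most $d$, and let $s=1$. For any process, any $a,K\ge1$ and any $\delta\in(0,1)$, put $u=\log\frac5\delta$. With probability at least $1-\delta$,*
$$\Phi\le C\bigg(\sqrt{\frac{d\log(eK)+u}T}+\frac{a(d+u)}T\bigg)+2B_K .$$
*In particular, $\mathbb E\Phi\le C\big(\sqrt{d\log(eK)/T}+da/T+\beta_K(a)\big)$.*

*Proof* Round $K$ up to an integer and put $L=\log(eK)$. Replacing $d$ by $d+\lceil u/L\rceil$ changes the bound by a constant factor, so we may assume $u\le dL$. Since $\Phi\le1$, we may also assume $dL\le T$. Define
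$$M(g)=\sum_t\big(P_{t|1}(w_tg)-(w_tg)(Z_t)\big),\qquad V(g)=\sum_tP_{t|1}(w_t|g|).$$
For $|g|\le1$, the martingale $M(g)$ has increments at most $2$ and predictable variance at most $V(g)$. Lemma 3 with $\theta=1$ shows that, except with probability $e^{-u}$,
$$T\Phi\le\sup_fM(f)+\sum_tP_{t|1}(1-w_t)\le\sup_fM(f)+2TB_K+au.\tag{12}$$

We bound $\sup_fM(f)$ by chaining. Put $L_j=2^jL$, and let $J$ be the least $j\ge0$ with $L_j\ge\log(3T/d)$. Let $\pi_jf$ approximate $f$ in a Haussler net of radius $e^{-6L_j}$ in $L_1(\mu)$, and set $\pi_{-1}f=0$. At level $j$ there are at most $e^{19dL_j}$ links $g=\pi_jf-\pi_{j-1}f$. Put $x_j=21dL_j$.

For $j\ge1$, each link has $\mu|g|\le2e^{-3L_j}$. Lemma 3 with $\theta=L_j$, together with (11) and $K\le e^{L_j}$, shows that except with probability $e^{-x_j}$,
$$V(g)\le V_j:=3Te^{-2^j}+21ad .$$
For $j=0$ this bound is trivial. By Freedman's inequality, each link then satisfies $M(g)\le\sqrt{2V_jx_j}+2x_j$ except with probability $2e^{-x_j}$. The failure probability over all links and levels is at most $2\sum_je^{-2dL_j}\le2e^{-u}$. Summing over the levels gives
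$$\sup_fM(\pi_Jf)\le C\big(\sqrt{TdL}+d\sqrt{aL_J}+dL_J\big)\le C\big(\sqrt{TdL}+ad\big).$$
The last step uses $\sqrt{aL_J}\le a+L_J$ and $dL_J\le dL+2d\log(3T/d)\le C\sqrt{TdL}$.

Finally, $\mu|f-\pi_Jf|\le e^{-6L_J}\le K^{-2}(d/3T)^4$, so Lemma 7 applies to these functions. Using it with $r=0$ and $r=1$ gives $\sup_fM(f-\pi_Jf)\le8a(25d+u)$, except with probability $2e^{-u}$. Substituting in (12) proves the first claim. Integrating over $u$ proves the second. □

We give two examples. First, suppose that the mutual information between $Z_t$ and $\mathcal F_{t-a}$ is at most $I$ for all $t$. The positive part of the log-likelihood ratio then has mean at most $I+1$, so $\beta_K(a)\le(I+1)/\log K$. Optimizing over $K$ gives
$$\mathbb E\Phi\le C\big((d(I+1)/T)^{1/3}+da/T\big),$$
with no assumption of mixing or ergodicity.

Second, let $Z_t$ consist of the last $a$ values of a Gaussian process whose variances are at most $T^{\kappa}$ and whose innovation variances are at least $T^{-\kappa}$. The log-likelihood ratio is at most $\kappa a\log T$ plus half a $\chi^2_a$ variable. For fixed $a$ and $\kappa$ we obtain $\mathbb E\Phi=O(\sqrt{d\log T/T})$. This covers random walks and long-memory processes.

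## 6 Lower Bounds

In all our examples the loss is the zero-one loss and the labels are fair signs. Every hypothesis has error $\frac12$, so the discrepancies vanish. We start with the leading terms.

**Proposition 2** *For every $s\ge1$, the factor $1+\eta$ multiplying the complexity in Theorem 2 cannot be replaced by a constant smaller than one. The same holds for Theorem 1 with $\Lambda=s$.*

*Proof* Let $H$ consist of all classifiers on $d$ points. Draw $n$ independent uniform points with independent fair labels, and repeat each example $s$ times. Then $T=ns$ and (9) holds with $\Lambda=s$. With $a=s$, we have $\beta(a)=B=0$, and $\mathfrak E_m(u)=O(1/n)$ for fixed $d$ and $u$.

Here $\Phi=\bar\Phi=\frac1{2n}\sum_x|S_x|$, where $S_x$ is the sum of the labels drawn at $x$. By the central limit theorem, $\sqrt n\,\Phi$ converges in law to a variable with mean $\sqrt{d/2\pi}$ and variance at most $\frac14$. The same computation shows that $\sqrt n\,\mathfrak C_{T/s}$ and $\sqrt{n\Lambda}\,\mathfrak C_T$ both tend to $\sqrt{d/2\pi}$. The confidence terms do not depend on $d$, so any coefficient below one fails for large $d$. □

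The example shows that the effective sample size at horizon $s$ is $T/s$. Theorem 3 of Kuznetsov and Mohri (2017) needs a corresponding correction for large $s$. With $d=s^2$, it would bound the gap by $O(s/\sqrt T)$, whereas the gap has order $s^{3/2}/\sqrt T$.

We next show that Theorem 3 is optimal in expectation, in all of its parameters. The repeated binary search in the proof comes from online learning (Ben-David et al, 2009; Haghtalab et al, 2021).

**Theorem 4** *Let $s=1$, $1\le d\le T$ and $K\ge1$, and let $\bar\beta(1)\ge\bar\beta(2)\ge\cdots$ lie in $[0,1]$. There are a class of pseudo-dimension $d$ and a process with $\Delta=0$ and $\beta_K(a)\le\bar\beta(a)$ for all $a$, such that*
$$\mathbb E\Phi\ge c_0\min\bigg\{1,\ \sqrt{\frac{d\log(eK)}T}+\min_{a\ge1}\Big(\frac{da}T+\bar\beta(a)\Big)\bigg\}.$$
*If $K=1$, the process also satisfies $\beta(a)\le\bar\beta(a)$ for all $a$.*

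*Proof* Let $\mathcal X$ consist of $d$ copies of $(0,1)$ and one dummy point. A hypothesis has a rational threshold on each copy. It predicts $+1$ below the thresholds and at the dummy point, and $-1$ elsewhere. Each label is a fresh fair sign, so $\Phi=\sup_h\frac1{2T}\sum_tY_th(X_t)$.

For odd $n$, a *$(D,n)$-search* on one copy starts from $(0,1)$ and performs $D$ steps. Each step presents the midpoint of the current interval $n$ times. It then keeps the right half if the label sum is positive, and the left half otherwise. A threshold in the final interval collects the absolute value of all $D$ label sums. Each of these has mean at least $\sqrt{n/3}$, by comparing its second and fourth moments.

We construct one process for each term of the bound and take the better of the two. Unused times present the dummy point.

For the first term, let $D=\min\{1+\lfloor\log_2K\rfloor,\lfloor T/d\rfloor\}$, and let $n$ be the largest odd integer not exceeding $T/(dD)$. Run a $(D,n)$-search on each copy in turn. Each $X_t$ is uniform on at most $2^{D-1}\le K$ points, so $P_{t|a}\le KP_t$ for all $a\ge1$. For $K=1$ the observations are independent. Since $n\ge T/(3dD)$, we get $\mathbb E\Phi\ge\frac16\sqrt{dD/T}$, as required.

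For the second term, we may assume $\bar\beta(1)\ge d/T$. Otherwise that term is at most $2d/T$ and is covered by the first. Let $a$ be the largest integer with $\bar\beta(a)\ge da/T$. Evaluating the minimum at $a+1$ shows that it is at most $4da/T$.

Assign $r=\lfloor T/(da)\rfloor\ge1$ blocks of length $a$ to each copy. Make each block active independently with probability $p=da/(4T)$, so that $rp\ge\frac18$. An active block runs a new $(a,1)$-search on its copy. An inactive block presents the dummy point.

The blocks are independent, so $\beta(k)=0$ for $k\ge a$. For $k<a$, the past and the future share at most one block. The joint law of its two pieces is within $p$ of their law in an inactive block, which is a product law. The product of their marginals is within $2p$ of the same law. Hence $\beta(k)\le3p\le\bar\beta(k)$.

Each copy has an active block with probability at least $1-e^{-1/8}\ge\frac19$. Fit its threshold to the first such block, which collects $a$. Later blocks and dummy points contribute mean zero. Therefore $\mathbb E\Phi\ge da/(18T)$. □

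## 7 Conclusion

We showed that the block and sequential complexities in generalization bounds for non-stationary β-mixing processes can be replaced by classical complexities, with optimal leading coefficients. The effective sample size in the leading term is set by the horizon for the path-dependent error, and by a variance ratio for the averaged error. Mixing enters only through a local remainder. In finite pseudo-dimension, we found the exact order of the worst-case path-dependent gap, also for non-mixing processes. The optimal remainder for nonparametric classes remains open.

## A Standard Inequalities

**Yu's lemma** (Yu, 1994; Kuznetsov and Mohri, 2017, Proposition 1). If $r$ blocks of observations are separated by at least $a$ times, then their joint law is within $(r-1)\beta(a)$ in total variation of the product of their laws.

**McDiarmid's inequality** (McDiarmid, 1989). Let $W$ be a function of $n$ independent variables that changes by at most one when any single variable changes. Then $\log\mathbb Ee^{\theta W}\le\theta\mathbb EW+\theta^2n/8$.

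**Talagrand's inequality** (a consequence of Klein and Rio, 2005, Theorem 1.1). Let $Z_i'$ be independent, and let $G$ be a countable class of functions with values in $[-1,1]$. Put $W=\sup_{g\in G}\sum_i(g(Z_i')-\mathbb Eg(Z_i'))$ and $v=\sup_{g\in G}\sum_i\operatorname{Var}g(Z_i')$. Then, for $0<\theta\le\frac12$,
$$\log\mathbb Ee^{\theta W}\le\theta\mathbb EW+C\theta^2(\mathbb EW+v).$$
By symmetrization, $\mathbb EW\le2\mathbb E\sup_{g\in G}\sum_i\sigma_ig(Z_i')$.

**Freedman's inequality** (Freedman, 1975). Let $M$ be a sum of martingale differences bounded by $2$, with predictable variance $V$. Then $\mathbb P(M>\sqrt{2vx}+2x,\ V\le v)\le e^{-x}$ for all $v,x>0$.

**Haussler's bound** (Haussler, 1995). Let $F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, with $d\ge1$. For every probability measure $Q$ and every $\epsilon\in(0,1]$, the class $F$ contains an $\epsilon$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$.
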